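# A Short Proof That Repairing Rules in Black-Box Models Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rule-based black-box model labels data by combining the outputs of a set of rules. The rule repair problem asks for the cheapest sequence of rule deletions and refinements that brings the model to a required accuracy on user-labeled data. The paper that introduced this problem proves it NP-hard by analyzing the paths of a repaired decision tree. We give a simpler proof whose lower bound never inspects a repaired rule. It uses keyword rules and one fixed model, which answers "positive" when at least two rules do. It applies to every deletion cost of at least one and every predicate space containing the keyword tests.

## 1 INTRODUCTION

Weak supervision and constraint-based data cleaning both pass the outputs of simple rules to a model that makes the final decision. The RuleCleaner paper [1] calls such systems *rule-based black-box models* (*RBBMs*) and studies how to repair their rules from user feedback. Its main theorem [1, Thm. 2.9] states that finding a cheapest repair is NP-hard in the total size of the rules. The following example contains the idea of our proof.

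**Example 1.1. (Keyword rules)** *Consider the negative reviews "one star", "star missing", and "missing parts". For each of the four words, one rule votes* POS *on the reviews containing that word. The model returns* POS *when it receives at least two such votes, so it mislabels all three reviews.*

*To correct a review, we must edit the rule for one of its two words, and switching off either rule is enough. Hence a cheapest repair corresponds to a minimum vertex cover of the graph*

$$\text{one} \;-\; \text{star} \;-\; \text{missing} \;-\; \text{parts}.$$

### Contributions

- *A simpler proof:* We prove the theorem of [1] by turning this example into a reduction (Thm. 2.4, full proof in App. A). The only external result used is the NP-hardness of Vertex Cover [5].
- *Fixed data:* Hardness "in the size of the rules" might also be read as requiring the data to stay fixed. The same argument covers this reading, using multi-variable rules and a different fixed model (Prop. 2.5, App. B). The main proof does not depend on this variant.

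## 2 THE RULE REPAIR FRAMEWORK

We recall the definitions of [1] and then state the results.

### 2.1 Rules and Black-Box Models

Let $\mathcal X$ be a set of data points, $\mathcal Y$ a set of labels, and $\mathcal P$ a space of predicates over variables that stand for data points. When data points are documents, a *keyword test* $u\in x$ asks whether document $x$ contains the word $u$.

**Definition 2.1 (Rule and model).** *A rule $r$ is a binary decision tree with predicates from $\mathcal P$ at its inner nodes and labels from $\mathcal Y$ at its leaves. Its number of nodes is $size(r)$. An assignment of data points to the variables of $r$ determines a leaf, and $r$ returns the label of that leaf. A model combines the outputs of a rule set $\mathcal R$ on such assignments into a label $\mathcal M_{\mathcal R}(x)$ for each $x\in\mathcal X$.*

The user supplies ground truth labels $C^*$ for some data points and $C^\Lambda$ for some assignments.

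### 2.2 Rule Refinement

**Definition 2.2 (Refinement).** *Suppose that an assignment with desired label $y^*$ reaches a leaf of $r$ labeled $y$. A refinement replaces this leaf by a predicate from $\mathcal P$ with two leaf children, labeled $y$ and $y^*$ in either order.*

A *repair* $\Phi$ is a sequence of operations, each of which refines one rule at cost $1$ or deletes one rule at cost $\tau_{del}$. We write $cost(\Phi)$ for the total cost and $\Phi(\mathcal R)$ for the resulting rules.

### 2.3 The Rule Repair Problem

**Definition 2.3 (Rule repair problem).** *Given the objects above and a threshold $\tau_{acc}$, call a repair $\Phi$ feasible if $\mathcal M_{\Phi(\mathcal R)}$ agrees with $C^*$ on at least a $\tau_{acc}$ fraction of the labeled data points. The task is to find a feasible repair of minimum cost.*

As in [1, Def. 2.8], feasibility concerns only the output of the model. Individual rules need not agree with $C^\Lambda$.

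The *two-vote model* returns POS on $x$ if at least two rules return POS on $x$, and returns NEG otherwise.

**Theorem 2.4.** *The rule repair problem is NP-hard in $\sum_{r\in\mathcal R} size(r)$. This already holds for the two-vote model, two labels, $\tau_{acc}=1$, and rules with one keyword test each. It holds for every $\tau_{del}\ge 1$, including $\infty$, and every $\mathcal P$ containing the keyword tests.*

*Sketch.* Use one rule per vertex of a graph and one negative document per edge. The edited rules must cover all edges, and switching off the rules of any vertex cover is a feasible repair. See App. A. □

**Proposition 2.5 (Fixed data).** *Let $\tau_{del}\ge1$, let $\mathcal P$ contain the equality tests between variables, and allow rules with any number of variables. There is a fixed polynomial-time model for which rule repair is NP-hard with one fixed data point, two labels, fixed $C^*$, and $\tau_{acc}=1$.*

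*Sketch.* Represent each edge by a variable instead of a document. See App. B. □

## 3 RELATED WORK

**Hardness of rule repair.** The proof in [1, App. C] reduces from Set Cover. It starts with one constant-size rule, admits only the given sets as new predicates, and adds a data point $b$ outside all the sets. One direction builds a chain of tests from a cover. The other follows the path of $b$ through an arbitrary repaired tree and shows that every other point must leave this path. This type of argument is familiar from decision tree learning [4]. It depends on the restricted predicate space, since the test "$x=b$" would repair the instance in one step.

Our simplification comes from giving each choice its own rule. The cover is then just the set of edited rules. The extra data point, the restriction on new predicates, the chain, and the path analysis all become unnecessary. The two constructions yield different special cases beyond the statement of [1, Thm. 2.9]. Theirs needs only one rule, whose output the model copies, while ours uses many rules and tolerates arbitrary additional predicates.

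Li et al. [8] state a hardness theorem for a different problem with the same name. There the cost counts changed outputs, and the constraints apply directly to the outputs of the rules. We make no claim about that problem.

**Rule selection.** Wilkins and Buchanan [10] studied debugging a rule set by selecting its best subset, and Greiner [3] proved hardness results for theory revision. Kolaitis, Popa, and Qian [7] reduce Set Cover to selecting Horn rules with minimum error. Their encoding uses one single-test rule per set and is close to ours, but their problem has neither refinements nor a vote threshold.

**Database repairs and voting.** The observation that the changed objects must cover all conflicts is standard in database repair [6, 9]. Changing the fewest voters so that every issue crosses a vote threshold is the theme of the Optimal Lobbying problem [2]. We borrow both ideas, treating rules as voters and data points as conflicts. Our contribution is their use in a short proof for rule repair.

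## 4 CONCLUSIONS AND FUTURE WORK

Rule repair is NP-hard because choosing which rules to edit is already hard, even when each edit is trivial. The hard instances need only keyword rules and a model that counts to two. A natural next step is to determine which fixed voting models admit efficient repair.

## A PROOF OF THEOREM 2.4

*Proof.* Vertex Cover asks, for a simple graph $G=(V,E)$ and an integer $k$, whether some set of at most $k$ vertices meets every edge. It is NP-hard [5]. We may assume that $G$ has at least one edge and no isolated vertices. Take the two-vote model with $\tau_{acc}=1$ and the following input.

- **Data:** Each edge is a two-word document with ground truth NEG, in both $C^*$ and $C^\Lambda$.
- **Rules:** Each vertex $u$ has the rule $r_u$: "if $u\in x$ then POS else NEG".

An edge thus receives POS votes from exactly the rules of its two endpoints. The instance is built in time polynomial in $\sum_r size(r)=3|V|$. We show that a vertex cover of size at most $k$ exists if and only if a feasible repair of cost at most $k$ exists.

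**(only if):** For each $u$ in the cover, refine the POS leaf of $r_u$ by repeating the test $u\in x$, with NEG on the true branch. This costs $1$ and makes $r_u$ return NEG everywhere. Every edge now has at most one POS vote, so the repair is feasible.

**(if):** Let $S$ be the set of vertices whose rules the repair refines or deletes. Each operation affects one rule and costs at least $1$, so $|S|\le k$. An edge with no endpoint in $S$ would keep both of its POS votes and be mislabeled. Hence $S$ is a vertex cover. □

## B PROOF OF PROPOSITION 2.5

*Proof.* Fix $\mathcal X=\{x\}$ and $\tau_{acc}=1$, and let all ground truth labels be NEG. Each rule has exactly one assignment, which maps all its variables to $x$. The model returns POS if two rules return POS on assignments that share a variable, and returns NEG otherwise. This model is fixed and runs in polynomial time.

Let $(G,k)$ be a Vertex Cover instance. Discard isolated vertices and components consisting of a single edge, lowering $k$ by one for each such edge. This preserves the answer and makes the rules below distinct.

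Introduce a variable $t_e$ for each edge $e$. The rule $r_u$ tests $t_e=t_e$ in turn for each edge $e$ at $u$. It returns POS if all tests succeed and NEG otherwise. The total rule size is $4|E|+|V|$. Every rule returns POS, and two rules share a variable exactly when their vertices are adjacent. We prove the same equivalence as in App. A.

**(only if):** For each $u$ in a cover of size at most $k$, refine the POS leaf of $r_u$ by repeating one of its tests, with NEG on the true branch. No two of the rules still returning POS share a variable. The repair is therefore feasible, and it costs at most $k$.

**(if):** A feasible repair of cost at most $k$ edits at most $k$ rules. It cannot leave the rules of two adjacent vertices both unchanged, since the model would then return POS. The vertices of the edited rules therefore form a vertex cover. □
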